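\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Convergence of the Inertial DC Algorithm\\ at the Critical Inertial Step-Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a difference of convex (DC) functions whose components have
strong convexity parameters $\sigma_1$ and $\sigma_2$. You and Niu (arXiv:2104.14750) proved
that the inertial DC algorithm converges under a Kurdyka--\L ojasiewicz (KL) assumption if its
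inertial step-size is constant and strictly below $(\sigma_1+\sigma_2)/2$. At this critical
value the sufficient decrease behind their argument is lost. We show that, if
$\sigma_1\ne\sigma_2$ and the components are definable (for instance semialgebraic), every
bounded sequence of iterates still converges to a critical point, for arbitrary step-sizes in
the closed interval $[0,(\sigma_1+\sigma_2)/2]$. Neither component has to be smooth. The result
is optimal: convergence can fail at the endpoint if $\sigma_1=\sigma_2$, and beyond the endpoint
for all $\sigma_1,\sigma_2$. The main tool is a displacement inequality with exponent $3/2$ for
definable convex functions. We also treat inexact subproblems, and we pass strictly beyond the
critical value when $\sigma_1>\sigma_2$ and the second component has a Lipschitz gradient.
\end{abstract}

\section{Introduction}\label{sec:1}

Many nonconvex models in signal processing and quadratic optimization are naturally written as
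difference-of-convex (DC) programs; see the survey \cite{LP18}. We consider
\begin{equation}\label{P}\tag{$P$}
\min\{f(x):=f_1(x)-f_2(x):x\in\R^n\},
\end{equation}
with proper closed convex $f_1,f_2$ and the convention $\infty-\infty=\infty$. The following
conditions are in force in the whole paper.

\begin{assumption}\label{ass}
(a) The closure of $\dom f_1$ lies in the interior of $\dom f_2$.
(b) $\inf f>-\infty$.
(c) The functions $h_i:=f_i-\frac{\sigma_i}{2}\|\cdot\|^2$ are convex, where
$\sigma_1,\sigma_2\ge0$ and $\sigma_1+\sigma_2>0$.
\end{assumption}

A point $x$ is \emph{critical} for \eqref{P} if $\partial f_1(x)\cap\partial f_2(x)\neq\emptyset$.
The DC algorithm (DCA) of Pham Dinh and Le Thi \cite{PL97} looks for such points by linearizing
$f_2$ at the current iterate and minimizing the resulting convex function. With a heavy-ball
term it becomes
\[
x^{k+1}\in\operatorname*{argmin}_x\{f_1(x)-\ip{y^k+\gamma(x^k-x^{k-1})}{x}\},
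\qquad y^k\in\partial f_2(x^k),
\]
where $\gamma\ge0$ is the inertial step-size.

Heavy-ball methods for nonconvex problems were analyzed by Zavriev and Kostyuk \cite{ZK93} and
by Ochs et al.\ \cite{iPiano}. De Oliveira and Tcheou \cite{OT19} introduced the scheme above
(InDCA), together with an inexact version, and showed that limit points are critical when
$\gamma<\sigma_2/2$. Cuong et al.\ \cite{CLTY} applied it to indefinite quadratic programs in
the same range. You and Niu \cite{YN} enlarged the range to $\gamma<(\sigma_1+\sigma_2)/2$
(RInDCA). They also proved convergence of bounded sequences when an auxiliary function,
modelled on that of Liu et al.\ \cite{LPT19}, has the Kurdyka--\L ojasiewicz (KL) property.
Variants of DCA with extrapolation are studied in \cite{WCP18,LPT19,PhL}. These proofs of
sequential convergence follow the pattern of \cite{ABS13}: an energy decreases by a fixed
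multiple of the squared step, and the KL inequality then gives finite length. In a different
setting, Lai and Song \cite{LS25} used Lipschitz stratifications to bound the diameter, rather
than the length, of subgradient sequences with vanishing step-sizes.

This paper concerns the critical value $\gamma=(\sigma_1+\sigma_2)/2$, where the multiple of the
squared step becomes zero. The decrease of the energy then controls only the second differences
of the iterates and certain linearization errors, and the latter can vanish along nonzero steps
of a nonsmooth function. We observe that, if $\sigma_1\ne\sigma_2$, each step is close to a
difference of two approximate subgradients of one convex function at one point. We then prove
that, for a definable function, such steps cannot add up to a large displacement.

Our \textit{contributions} are as follows.
(1) For definable components with $\sigma_1\ne\sigma_2$, bounded sequences converge for
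arbitrary step-sizes $\gamma_k\in[0,(\sigma_1+\sigma_2)/2]$. The analogous statement holds for
the inexact algorithm whenever \cite{YN} improves on the range of \cite{OT19}
(Theorem~\ref{thm:main}). Criticality of limit points holds on the closed range without any of
these restrictions (Theorem~\ref{thm:sub}).
(2) The interval cannot be enlarged, and the condition $\sigma_1\ne\sigma_2$ cannot be dropped
(Theorems~\ref{thm:cycle} and~\ref{thm:circle}). This determines exactly which constant
step-sizes guarantee convergence (Corollary~\ref{cor}).
(3) If $\sigma_1>\sigma_2$ and $\nabla f_2$ is Lipschitz, an explicit, strictly larger range is
admissible (Theorem~\ref{thm:smooth}).

Section~\ref{sec:2} collects the known results that we use, and Section~\ref{sec:3} describes
the algorithm. Subsequential and sequential convergence are proved in Sections~\ref{sec:4}
and~\ref{sec:5}. Section~\ref{sec:6} contains the counterexamples, and Section~\ref{sec:7}
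lists what remains open.

\section{Notations and preliminaries}\label{sec:2}

We write $\B$ for the closed Euclidean unit ball and $\delta_X$ for the indicator function of
$X$. The letter $C$ denotes constants that may change from line to line and never depend on the
iteration counter. For a proper closed convex $h$ with conjugate $h^*$, put
\[
G_h(x,p):=h(x)+h^*(p)-\ip{p}{x}\ge0 .
\]
This function is lower semicontinuous, and the $\varepsilon$-subdifferential of $h$ is
$\partial_\varepsilon h(x)=\{p:G_h(x,p)\le\varepsilon\}$. If $h$ is $M$-Lipschitz on $\R^n$,
then $\partial_\varepsilon h(x)\subseteq M\B$.

\emph{Definable} means definable in a fixed o-minimal expansion of the real field \cite{vdD}.
Semialgebraic functions are definable in every such structure, and there is one that also
contains $\exp$, $\log$ and $\arctan$. A family $\{X_\iota\}$ is definable if
$\{(\iota,x):x\in X_\iota\}$ is a definable set. We use the o-minimal form of the
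Yomdin--Gromov parametrization, a Lipschitz selection theorem, and the smooth KL inequality.

\begin{lemma}[{Pila and Wilkie \cite[Section 5]{PW06}}]\label{lem:PW}
Let $\{X_\iota\}$ be a definable family of nonempty subsets of $(0,1)^m$. There is an integer
$K$ such that each $X_\iota$ is the union of the images of $K$ maps
$(0,1)^{\dim X_\iota}\to X_\iota$ of class $C^2$, which depend definably on $\iota$ and whose
partial derivatives of order at most two are bounded by $1$.
\end{lemma}

\begin{lemma}[{Fefferman and Shvartsman \cite[Theorem 1.1]{FS18}}]\label{lem:FS}
Let $T$ assign a nonempty compact convex subset of $\R^n$ to each point of a metric space. If
the restriction of $T$ to every set of at most $2^n$ points has a $K$-Lipschitz selection, then
$T$ has a $c_nK$-Lipschitz selection, where $c_n$ depends only on $n$.
\end{lemma}

\begin{lemma}[Kurdyka \cite{K98}; see also \cite{BST14}]\label{lem:KL}
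Let $F$ be definable and $C^1$ on an open set containing a compact set $Q$, and let $c\in\R$.
There are $\rho>0$ and a continuous concave $\varphi:[0,\rho)\to[0,\infty)$, with $\varphi(0)=0$
and with continuous positive derivative on $(0,\rho)$, such that
\[
\varphi'(F(\xi)-c)\,\|\nabla F(\xi)\|\ge1\qquad\text{if }\xi\in Q\text{ and }0<F(\xi)-c<\rho .
\]
For semialgebraic $F$ one can take $\varphi(s)=Cs^{1-\beta}$ with $\beta\in[0,1)$.
\end{lemma}

The last tool is a special case of Young's inequality for Riemann sums. We recall its proof.

\begin{lemma}[Young \cite{Y36}]\label{lem:Young}
Let $s_0\le\dots\le s_m$, and let $v_k,w_k\in\R^n$ satisfy $\|v_l-v_k\|\le K(s_l-s_k)^{4/9}$ and
$\|w_l-w_k\|\le K(s_l-s_k)^{2/3}$ for $k\le l$. Then, with an absolute constant $c$,
\[
\Big|\sum_{k=0}^{m-1}\ip{v_k}{w_{k+1}-w_k}-\ip{v_0}{w_m-w_0}\Big|\le cK^2(s_m-s_0)^{10/9}.
\]
\end{lemma}

\begin{proof}
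If $m\ge2$, some index $0<k<m$ satisfies $s_{k+1}-s_{k-1}\le2(s_m-s_0)/(m-1)$. Deleting it
changes the sum by $|\ip{v_k-v_{k-1}}{w_{k+1}-w_k}|\le K^2(2(s_m-s_0)/(m-1))^{10/9}$. Repeat
until only the two end indices remain, and use $\sum_{j\ge1}j^{-10/9}<\infty$.
\end{proof}

\section{The inertial DC algorithm and its critical step-size}\label{sec:3}

We use the scheme of \cite{OT19,YN}, allowing the inertial step-size to vary. Write
\[
d^k:=x^k-x^{k-1},\qquad m^k:=\tfrac12(x^k+x^{k+1}),\qquad \kappa:=\sigma_1-\sigma_2 .
\]

\begin{algorithm}\label{alg}
Choose $x^{-1}=x^0\in\dom f_1$ and $\lambda\in[0,1)$, and set $\tau:=\lambda\sigma_2$. For
$k=0,1,\dots$, choose $\gamma_k\ge0$ and find $y^k\in\partial f_2(x^k)$ and $x^{k+1}$ such that
\begin{equation}\label{eq:alg}
y^k+\gamma_kd^k\in\partial_{\varepsilon_{k+1}}f_1(x^{k+1}),\qquad
0\le\varepsilon_{k+1}\le\frac{\tau}{2}\|d^{k+1}\|^2 .
\end{equation}
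\end{algorithm}

For $\tau=0$ this is the exact method of Section~\ref{sec:1}. We shall refer to the condition
\begin{equation}\label{R}\tag{R}
\tau=0\qquad\text{or}\qquad\tau<\sigma_1 .
\end{equation}
Define $t\in[0,1]$ and the \emph{critical step-size} $\gamma_*>0$ by
\[
(t,\gamma_*):=
\begin{cases}
\big(0,\ \frac{\sigma_1+\sigma_2}{2}\big)&\text{if }\tau=0,\\[2pt]
\big(\sqrt{\tau/\sigma_1},\ \frac{\sigma_1+\sigma_2}{2}-\sqrt{\tau\sigma_1}\big)
 &\text{if }0<\tau<\sigma_1,\\[2pt]
\big(1,\ \frac{\sigma_2-\tau}{2}\big)&\text{if \eqref{R} fails}.
\end{cases}
\]
The results of \cite{YN} concern constant step-sizes in $[0,\gamma_*)$. Condition \eqref{R}
covers the exact method and all inexact cases in which this range is larger than that of
\cite{OT19}. The table shows what is guaranteed for bounded sequences.

\begin{center}
\begin{tabular}{|l||c|c|}
\hline
Step-sizes & Limit points are critical & Convergence ($f_1,f_2$ definable)\\
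\hline\hline
$\sup_k\gamma_k<\gamma_*$ & yes & yes\\
$\gamma_k\le\gamma_*$, $\sigma_1\ne\sigma_2$ & yes & yes, under \eqref{R}\\
$\gamma_k\equiv\gamma_*$, $\sigma_1=\sigma_2$ & yes & no\\
$\gamma_k\equiv\gamma>\gamma_*$ & no & no\\
\hline
\end{tabular}
\end{center}

For constant step-sizes the first row is due to \cite{YN}, where sequential convergence of the
inexact method is stated without proof.

\begin{example}[$\ell_1-\ell_2$ denoising]
For a matrix $A$ and $\mu>0$, let $f_1(x)=\frac{\mu}{2}\|x-b\|^2+\|Ax\|_1$ and $f_2(x)=\|Ax\|$.
Both components are semialgebraic and in general nonsmooth, $f$ is coercive, and we may take
$(\sigma_1,\sigma_2)=(\mu,0)$. The iterates therefore converge for all $\gamma_k\in[0,\mu/2]$.
This includes $\gamma_k\equiv\mu/2$, the rule $\gamma_k=\frac{\mu}{2}\cdot\frac{k}{k+3}$, and any
restarted version of it.
\end{example}

\section{Subsequential convergence analysis}\label{sec:4}

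We repeat the energy computation of \cite{YN}, keeping the nonnegative terms that are discarded
there. Put $q^k:=y^k-\sigma_2x^k\in\partial h_2(x^k)$. By \eqref{eq:alg} and the sum rule for
$\varepsilon$-subdifferentials \cite[Theorem XI.3.1.1]{HUL}, there are vectors $p^k,e^k$ with
\begin{equation}\label{eq:split}
y^k+\gamma_kd^k=p^k+\sigma_1(x^{k+1}-e^k),\qquad
G_{h_1}(x^{k+1},p^k)+\frac{\sigma_1}{2}\|e^k\|^2\le\frac{\tau}{2}\|d^{k+1}\|^2 .
\end{equation}
We take $e^k=0$ if $\sigma_1\tau=0$. Set
\[
a_k:=G_{h_1}(x^k,p^k),\qquad a_k':=G_{h_1}(x^{k+1},p^k),\qquad b_k:=G_{h_2}(x^{k+1},q^k),
\]
\begin{equation}\label{eq:v}
v^k:=q^k-p^k-\kappa m^k=\frac{\sigma_1+\sigma_2}{2}d^{k+1}-\sigma_1e^k-\gamma_kd^k .
\end{equation}
Since $f=h_1-h_2+\frac\kappa2\|\cdot\|^2$ and $G_{h_2}(x^k,q^k)=0$, we have the identity
\begin{equation}\label{eq:id}
f(x^k)-f(x^{k+1})=a_k-a_k'+b_k+\ip{v^k}{d^{k+1}} .
\end{equation}

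\begin{lemma}\label{lem:energy}
Let $\gamma_k\in[0,\gamma_*]$ for all $k$. Then $V_k:=f(x^k)+\frac{\gamma_*}{2}\|d^k\|^2$ is
nonincreasing, and $\eta_k:=(V_k-V_{k+1})^{1/2}$ has the following properties.
\begin{itemize}
\item[(i)] $\|d^{k+1}-d^k\|\le C\eta_k$. If $\sup_k\gamma_k<\gamma_*$, then also
$\|d^k\|+\|d^{k+1}\|\le C\eta_k$.
\item[(ii)] If \eqref{R} holds or $\sup_k\gamma_k<\gamma_*$, then
\begin{equation}\label{eq:res}
a_k+a_k'+b_k+\|v^k\|^2+\|d^{k+1}-d^k\|^2\le C\eta_k^2 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $c_k:=(\frac1t-1)a_k'+\frac{\sigma_1}{2t}\|e^k-td^{k+1}\|^2$ if $\tau>0$, and $c_k:=0$ if
$\tau=0$. We claim that
\[
\frac{\sigma_1+\sigma_2}{2}\|d^{k+1}\|^2-\sigma_1\ip{e^k}{d^{k+1}}-a_k'
\ge\gamma_*\|d^{k+1}\|^2+c_k .
\]
For $\tau=0$ the two sides are equal. For $\tau>0$ we have
$2\gamma_*=\sigma_1(1-t)+\sigma_2-\tau/t$, so their difference is
$\frac1t\big(\frac\tau2\|d^{k+1}\|^2-a_k'-\frac{\sigma_1}{2}\|e^k\|^2\big)$, which is
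nonnegative by \eqref{eq:split}. Inserting the claim and \eqref{eq:v} into \eqref{eq:id} gives
\begin{equation}\label{eq:dec}
V_k-V_{k+1}\ge a_k+b_k+c_k+\frac{\gamma_k}{2}\|d^{k+1}-d^k\|^2
+\frac{\gamma_*-\gamma_k}{2}\big(\|d^k\|^2+\|d^{k+1}\|^2\big).
\end{equation}

(i) All terms on the right are nonnegative, and the last two add up to at least
$\frac{\gamma_*}{4}\|d^{k+1}-d^k\|^2$. The last term gives the second assertion.

(ii) If $\sup_k\gamma_k<\gamma_*$, then (i), \eqref{eq:split} and \eqref{eq:v} bound $a_k'$ and
$\|v^k\|^2$ by $C\eta_k^2$. If \eqref{R} holds, then $t<1$, so
$a_k'+\sigma_1\|e^k-td^{k+1}\|^2\le Cc_k$. In this case
$\gamma_*=\frac{\sigma_1+\sigma_2}{2}-\sigma_1t$, and hence
\[
v^k=\gamma_*(d^{k+1}-d^k)+(\gamma_*-\gamma_k)d^k-\sigma_1(e^k-td^{k+1}).
\]
By \eqref{eq:dec}, each of these three vectors has norm at most $C\eta_k$.
\end{proof}

In particular $f(x^k)\le f(x^0)$, so the iterates are bounded if $f$ is coercive.

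\begin{theorem}\label{thm:sub}
Let $\{x^k\}$ be a bounded sequence generated by Algorithm~\ref{alg} with
$\gamma_k\in[0,\gamma_*]$. Then $d^k\to0$, and all limit points of $\{x^k\}$ are critical for
\eqref{P}.
\end{theorem}

\begin{proof}
As $V_k\ge\inf f$, we have $\eta_k\to0$ and thus $d^{k+1}-d^k\to0$. For each fixed $N$ this
implies $x^{k+N}-x^k-Nd^k\to0$. Hence $\limsup_k\|d^k\|\le\frac2N\sup_k\|x^k\|$ for all $N$,
that is, $d^k\to0$.

The iterates lie in a compact subset of the interior of $\dom f_2$, so $\{y^k\}$ is bounded.
Given a limit point $\bar x$, take a subsequence along which $(x^k,y^k)\to(\bar x,\bar y)$. We
have $G_{f_2}(x^k,y^k)=0$ and $G_{f_1}(x^{k+1},y^k+\gamma_kd^k)\le\frac\tau2\|d^{k+1}\|^2$.
Lower semicontinuity yields $G_{f_1}(\bar x,\bar y)=G_{f_2}(\bar x,\bar y)=0$.
\end{proof}

\section{Sequential convergence analysis}\label{sec:5}

At the critical step-size, \eqref{eq:dec} gives no bound on $\|d^k\|$. Proposition~\ref{prop}
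will replace the missing bound. It does not involve the algorithm, and we prove it first.

\subsection{A displacement inequality for definable convex functions}

We begin with a convenient form of Lemma~\ref{lem:PW}. Part (i) below is Glaeser's inequality,
and part (ii) is a standard estimate for near-critical values (cf.\ \cite{YC04}). Let
$Q:=[0,1]^m$ and $Q':=(-\frac12,\frac32)^m$.

\begin{lemma}\label{lem:charts}
Let $\{X_\iota\}$ be a definable family of nonempty compact subsets of a fixed ball in $\R^m$.
There is $C$ such that each $X_\iota$ has at most $C$ definable $C^1$ maps $\psi:Q'\to X_\iota$,
called charts, for which $D\psi$ is bounded by $C$ and $C$-Lipschitz, and the sets $\psi(Q)$
cover $X_\iota$. Moreover, if $A:\R^m\to\R$ is affine, $\|\nabla A\|\le1$ and
$\chi=A\circ\psi$, then:
\begin{itemize}
\item[(i)] if $A\ge0$ on $X_\iota$, then $\|\nabla\chi\|^2\le C\chi$ on $Q$;
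\item[(ii)] for every $\epsilon>0$, the set
$\{\chi(\xi):\xi\in Q,\ \|\nabla\chi(\xi)\|\le\epsilon\}$ has measure at most $C\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Rescale, apply Lemma~\ref{lem:PW}, and add dummy variables so that each resulting map $\phi$ is
defined on $(0,1)^m$. Both $\phi$ and $D\phi$ are Lipschitz, so they extend to $Q$. The extension
takes values in the closed set $X_\iota$ and still satisfies
$\|\phi(\xi')-\phi(\xi)-D\phi(\xi)(\xi'-\xi)\|\le C\|\xi'-\xi\|^2$. The polynomial
$\pi(s)=3s^2-2s^3$ maps both $[0,1]$ and $[-\frac12,\frac32]$ onto $[0,1]$. Thus the maps
$\psi(\xi):=\phi(\pi(\xi_1),\dots,\pi(\xi_m))$ are charts.

(i) Let $K$ bound the norm and the Lipschitz constant of $D\psi$. For $\xi\in Q$ the point
$\xi'=\xi-\nabla\chi(\xi)/(4K)$ belongs to $Q'$, and
$0\le\chi(\xi')\le\chi(\xi)-\frac{7}{32K}\|\nabla\chi(\xi)\|^2$.

(ii) By definable choice, assign to each value $s$ in this set a point $\xi(s)\in Q$ with
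$\chi(\xi(s))=s$ and $\|\nabla\chi(\xi(s))\|\le\epsilon$, definably in $(s,\iota,A,\epsilon)$.
By the monotonicity theorem and uniform finiteness, the set splits into a uniformly bounded
number of points and open intervals on which $\xi(\cdot)$ is $C^1$ with monotone coordinates.
On such an interval $1=\ip{\nabla\chi(\xi(s))}{\dot\xi(s)}\le\epsilon\|\dot\xi(s)\|$, and the
curve $\xi(\cdot)$ has length at most $m$. So the interval has length at most $m\epsilon$.
\end{proof}

Next we construct, at every scale, H\"older vector fields that are almost orthogonal to
differences of approximate subgradients. They play the role of the stratified vector fields in
Mostowski's theory \cite{M85}.

\begin{lemma}\label{lem:field}
Let $h:\R^n\to\R$ be convex, Lipschitz and definable. There is $C_0$ such that, for all
$z\in\R^n$, $r>0$ and unit vectors $e$, some $\alpha\in[0,1]$ has the following property. For
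every $u_0\in2\B$ with $\ip{e}{u_0}=\alpha$ there is a map $\theta:2\B\to C_0\B$ satisfying
\[
\ip{e}{\theta(u_0)}=1,\qquad\|\theta(u)-\theta(u')\|\le C_0\|u-u'\|^{2/3}\quad(u,u'\in2\B),
\]
and
\begin{equation}\label{eq:orth}
|\ip{\theta(u)}{g-g'}|\le C_0\,\epsilon/\sqrt r\qquad
\big(u\in2\B,\ \epsilon\ge0,\ g,g'\in\partial_{\epsilon^2}h(z+ru)\big).
\end{equation}
\end{lemma}

\begin{proof}
Constants in this proof depend only on $h$. Let $M$ be a Lipschitz constant of $h$. The function
$\hat h(u):=(h(z+ru)-h(z))/r$ is convex and $M$-Lipschitz, and
$G_{\hat h}(u,g)=G_h(z+ru,g)/r$. With $i,j$ running from $0$ to $2^n$, let $X_{z,r}$ be the set
of all tuples
\[
\Big((u_i)_i,\ (\hat h(u_i))_i,\ \big(\sqrt[3]{u_i-u_j}\big)_{i,j}\Big),\qquad u_i\in2\B,
\]
where the real cube root is taken in each coordinate. These sets form a definable family of
compact subsets of a fixed ball. Write their charts as $\psi=((U_i),(H_i),(W_{ij}))$. By
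Lemma~\ref{lem:charts}(ii) there is $\epsilon_0>0$, depending only on $h$, and there is
$\alpha\in[0,1]$ such that for every chart of $X_{z,r}$ the function $\chi=\ip{e}{U_0}$ satisfies
$\|\nabla\chi\|>\epsilon_0$ on $Q\cap\{\chi=\alpha\}$.

Fix $u_0\in2\B$ with $\ip{e}{u_0}=\alpha$, and let $u_1,\dots,u_{2^n}\in2\B$ be arbitrary. The
corresponding tuple equals $\psi(\xi)$ for some chart and some $\xi\in Q$. Put
\[
\zeta:=\nabla\chi(\xi)/\|\nabla\chi(\xi)\|^2,\qquad\theta_i:=DU_i(\xi)\zeta .
\]
Then $\|\zeta\|\le1/\epsilon_0$, $\|\theta_i\|\le C$ and $\ip{e}{\theta_0}=1$. Differentiating
the coordinatewise identity $U_i-U_j=W_{ij}^3$ in the direction $\zeta$ gives
\begin{equation}\label{eq:holder}
\|\theta_i-\theta_j\|\le C\|u_i-u_j\|^{2/3}.
\end{equation}
Let $g\in\partial_{\epsilon^2}h(z+ru_i)$. The quantity $\hat h(u_i)-\ip{g}{u_i}+\hat h^*(g)$ is
an affine function of the tuple with slope at most $1+M$. It is nonnegative on $X_{z,r}$ and at
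most $\epsilon^2/r$ at $\psi(\xi)$. Lemma~\ref{lem:charts}(i) gives
$\|\nabla H_i(\xi)-DU_i(\xi)^\top g\|\le C\epsilon/\sqrt r$. Using this for two vectors $g,g'$ and
pairing with $\zeta$, we obtain $|\ip{\theta_i}{g-g'}|\le C\epsilon/\sqrt r$.

Fix one $C$ for which all these estimates hold. For $u\in2\B$, let $T(u)$ be the set of
$w\in C\B$ such that $|\ip{w}{g-g'}|\le C\epsilon/\sqrt r$ for all $\epsilon\ge0$ and
$g,g'\in\partial_{\epsilon^2}h(z+ru)$. For $u=u_0$, require in addition $\ip{e}{w}=1$. These sets
are compact and convex. We have $\theta_i\in T(u_i)$, because $u_i=u_0$ forces
$\theta_i=\theta_0$ by \eqref{eq:holder}. So the sets $T(u)$ are nonempty, and on any $2^n$ points
$T$ has a selection that is $C$-Lipschitz for the metric $\|u-u'\|^{2/3}$.
Lemma~\ref{lem:FS} now provides $\theta$.
\end{proof}

\begin{proposition}\label{prop}
Let $h:\R^n\to\R$ be convex, Lipschitz and definable. Let $\{x^k\}$ be a bounded sequence and let
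$\epsilon_k\ge0$ satisfy
\begin{equation}\label{eq:incl}
x^{k+1}-x^k\in\partial_{\epsilon_k^2}h(x^k)-\partial_{\epsilon_k^2}h(x^k)+\epsilon_k\B
\qquad\text{for all }k .
\end{equation}
Then there is $C$ such that, for all $i<j$,
\begin{equation}\label{eq:disp}
\|x^j-x^i\|^{3/2}\le C\,\omega(i,j),\qquad
\omega(i,j):=\sum_{k=i}^{j-1}\big(\epsilon_k+\|x^{k+1}-x^k\|^{3/2}\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $R_\nu$ be the maximum of $\|x^j-x^i\|^{3/2}/\omega(i,j)$ over $i<j\le\nu$, where $0/0:=0$.
This sequence is nondecreasing. We suppose that $R_\nu\to\infty$ and derive a contradiction.

\emph{Step 1: a limit curve.} For large $\nu$, take a maximizing pair $(i,j)=(i_\nu,j_\nu)$ and put
$r_\nu:=\|x^j-x^i\|>0$. The numbers $r_\nu$ are bounded, and
\begin{equation}\label{eq:small}
\omega(i,j)=r_\nu^{3/2}/R_\nu .
\end{equation}
Call $s_k:=\omega(i,k)/\omega(i,j)$, $i\le k\le j$, the nodes. Let $u_\nu:[0,1]\to\R^n$ be the
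piecewise affine curve with $u_\nu(s_k)=(x^k-x^i)/r_\nu$. It is well defined, since equal nodes
correspond to equal points. Maximality gives $\|u_\nu(s_l)-u_\nu(s_k)\|\le|s_l-s_k|^{2/3}$, and
therefore
\[
\|u_\nu(s')-u_\nu(s)\|\le3|s'-s|^{2/3}\qquad(s,s'\in[0,1]).
\]
By \eqref{eq:small}, $u_\nu$ moves by at most $R_\nu^{-2/3}$ between consecutive nodes. Along a
subsequence, $u_\nu$ converges uniformly to a continuous curve $u$ with $u(0)=0$ and
$\|u(1)\|=1$.

Call a continuous map $\vartheta:J\to\R^n$ on a compact interval $J\subseteq[0,1]$ a
\emph{normal field} if, for some $K$,
\begin{equation}\label{eq:normal}
|\ip{\vartheta(s)}{u(s')-u(s)}|\le K(s'-s)^{10/9}\qquad\text{for all }s<s'\text{ in }J .
\end{equation}

\emph{Step 2: existence of normal fields.} Let $J=[a,b]$ satisfy
\begin{equation}\label{eq:window}
\varrho:=\|u(b)-u(a)\|=\max_{s\in J}\|u(s)-u(a)\|>0,
\end{equation}
and put $e:=(u(b)-u(a))/\varrho$. We show that there is a normal field $\vartheta:J\to C_0\B$
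such that $\ip{e}{\vartheta}\ge\frac12$ on a compact subinterval on which $u$ is not constant.
Here $C_0$ is the constant of Lemma~\ref{lem:field}, so it does not depend on $J$.

Put $w:=(u-u(a))/\varrho$ and $w_\nu:=(u_\nu-u(a))/\varrho$. Then $w(J)\subseteq\B$, and
$w_\nu(J)\subseteq2\B$ for large $\nu$. Apply Lemma~\ref{lem:field} with
$z=x^i+r_\nu u(a)$, $r=\varrho r_\nu$ and $e$. Note that $x^k=z+rw_\nu(s_k)$. Since $\ip{e}{w}$
goes from $0$ to $1$ on $J$, it takes the value $\alpha$ of that lemma at some $c_\nu\in J$. Let
$\theta_\nu$ be the map given by the lemma for $u_0=w(c_\nu)$. By \eqref{eq:incl},
\eqref{eq:orth} and \eqref{eq:small},
\begin{equation}\label{eq:riemann}
\sum_{k<j:\ s_k\in J}\big|\ip{\theta_\nu(w_\nu(s_k))}{w_\nu(s_{k+1})-w_\nu(s_k)}\big|
\le\frac{C_0(r^{-1/2}+1)}{r}\sum_{k=i}^{j-1}\epsilon_k
\le\frac{C_0(1+\sqrt{\varrho r_\nu})}{\varrho^{3/2}R_\nu}\to0 .
\end{equation}
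On $J$, the maps $w_\nu$ and $\theta_\nu\circ w_\nu$ are H\"older with exponents $2/3$ and $4/9$,
uniformly in $\nu$. Fix $s<s'$ in $J$. We claim that
\begin{equation}\label{eq:prelimit}
|\ip{\theta_\nu(w_\nu(s))}{w_\nu(s')-w_\nu(s)}|\le K(s'-s)^{10/9}+o(1)\qquad(\nu\to\infty),
\end{equation}
with $K$ independent of $s,s',\nu$. If $[s,s']$ contains no node, the left side is at most
$C_0R_\nu^{-2/3}/\varrho$. Otherwise, replace $s$ and $s'$ by the first and last nodes in
$[s,s']$. This changes $w_\nu(s)$ and $w_\nu(s')$ by at most $R_\nu^{-2/3}/\varrho$, and hence
the left side by $o(1)$. Then \eqref{eq:prelimit} follows from Lemma~\ref{lem:Young} and
\eqref{eq:riemann}.

Along a further subsequence, $c_\nu\to c$ and $\theta_\nu\to\theta$ uniformly on $2\B$. By
\eqref{eq:prelimit}, $\vartheta:=\theta\circ w$ is a normal field, and $\ip{e}{\vartheta(c)}=1$.
Let $I\subsetneq J$ be the largest interval containing $c$ on which $u$ is constant (possibly
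$I=\{c\}$). Then $\ip{e}{\vartheta}=1$ on $I$, and a small closed neighborhood of $I$ in $J$ is
the required subinterval.

\emph{Step 3: a dimension count.} Let $l\in\{0,\dots,n\}$ be the largest integer for which some
compact interval $J_0$, on which $u$ is not constant, carries normal fields
$\vartheta_1,\dots,\vartheta_l$ that are linearly independent at every point. Start from two
points of $J_0$ at which $u$ differs and bisect repeatedly, keeping a half with the larger
increment. We obtain $c_0>0$ and arbitrarily short intervals $[a,b]\subseteq J_0$ with
\[
\|u(b)-u(a)\|\ge c_0(b-a)>0 .
\]
This inequality persists if $b$ is replaced by a maximizer of $\|u-u(a)\|$ on $[a,b]$. So we may
also assume \eqref{eq:window}. For the direction $e$ of such an interval, \eqref{eq:normal} gives
$|\ip{\vartheta_k(a)}{e}|\le K(b-a)^{1/9}/c_0$ for $1\le k\le l$. By uniform continuity,
$\max_{s\in[a,b]}|\ip{\vartheta_k(s)}{e}|\to0$ as $b-a\to0$.

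By independence and compactness, the vectors of norm at most $C_0$ in the span of
$\vartheta_1(s),\dots,\vartheta_l(s)$ have coefficients bounded uniformly in $s\in J_0$. Hence,
if $b-a$ is small and $s\in[a,b]$, all these vectors have inner product less than $\frac12$ with
$e$. (For $l=0$ this is trivial.) The field $\vartheta$ of Step 2 therefore lies outside this
span at every point of a compact interval on which $u$ is not constant. This contradicts the
maximality of $l$.
\end{proof}

\subsection{Sequential convergence on the closed range}

Let $f_1,f_2$ be definable, and let $\{x^k\}$ be a bounded sequence generated by
Algorithm~\ref{alg} with bounded $\{\gamma_k\}$. Then $\{y^k\}$ is bounded, and by
\eqref{eq:split} there is $M>0$ with $\|p^k\|,\|q^k\|\le M$ for all $k$. The envelopes
\[
\tilde h_i(x):=\inf_{x'}\{h_i(x')+M\|x-x'\|\}\le h_i(x)
\]
are finite, convex, $M$-Lipschitz and definable, and $\tilde h_i^*=h_i^*$ on $M\B$. Thus
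\begin{equation}\label{eq:env}
G_{\tilde h_i}(x,p)+\big(h_i(x)-\tilde h_i(x)\big)=G_{h_i}(x,p)\qquad(\|p\|\le M),
\end{equation}
and both terms on the left are nonnegative.

The next lemma applies the KL inequality in charts. There the gradient is controlled by the
quantities in \eqref{eq:res}, without any bound on $\|d^k\|$.

\begin{lemma}\label{lem:sum}
In this setting, let $\{V_k\}$ be any nonincreasing sequence that is bounded below, and let
$N\ge1$. Put $\eta_k:=(V_k-V_{k+1})^{1/2}$ and $S_k:=\eta_{k-1}+\dots+\eta_{k+N-1}$. Suppose that
\eqref{eq:res} and
\begin{equation}\label{eq:kin}
|V_k-f(x^k)|\le CS_k^{4/3}
\end{equation}
hold for all large $k$. Then $\sum_k\eta_k<\infty$. If $f_1,f_2$ are semialgebraic, then
$\sum_{l\ge k}\eta_l=O(k^{-c})$ for some $c>0$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:charts} to the graph of $(\tilde h_1,\tilde h_2)$ over a closed ball
containing the iterates. To each of the finitely many charts $(U,H_1,H_2)$ attach the definable
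$C^1$ function $F:=\frac\kappa2\|U\|^2+H_1-H_2$. For a large $k$, choose a chart and $\xi\in Q$
with $U(\xi)=x^k$. By \eqref{eq:res} and \eqref{eq:env}, for $j\in\{k-1,k\}$,
\begin{equation}\label{eq:gaps}
G_{\tilde h_1}(x^k,p^j)+G_{\tilde h_2}(x^k,q^j)\le C\eta_j^2,\qquad
|F(\xi)-f(x^k)|\le C\eta_k^2 .
\end{equation}
As in the proof of Lemma~\ref{lem:field}, Lemma~\ref{lem:charts}(i) shows that
$\nabla H_1(\xi)-DU(\xi)^\top p^j$ and $\nabla H_2(\xi)-DU(\xi)^\top q^j$ are $O(\eta_j)$. Since
$p^j-q^j=-\kappa m^j-v^j$, it follows that
\[
\nabla F(\xi)=\kappa\,DU(\xi)^\top(x^k-m^j)+O(\eta_j)\qquad(j=k-1,k).
\]
The average of the two vectors $x^k-m^j$ is $(d^k-d^{k+1})/4=O(\eta_k)$. Hence
$\|\nabla F(\xi)\|\le CS_k$.

Let $V_\infty:=\lim_kV_k$ and $W_k:=V_k-V_\infty$. If some $W_k$ vanishes, then $\eta_k$ is
eventually zero. So assume $W_k>0$ for all $k$. By \eqref{eq:kin}, \eqref{eq:gaps} and
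$S_k\to0$, there is $C_1$ with
\[
|W_k-(F(\xi)-V_\infty)|\le C_1S_k^{4/3}.
\]
Let $\varphi$ be the sum, over all charts, of the functions given by Lemma~\ref{lem:KL} at the
level $V_\infty$. If $C_1S_k^{4/3}\ge W_k/2$, then $CW_k^{-3/4}S_k\ge1$. Otherwise
$W_k/2\le F(\xi)-V_\infty\le3W_k/2$, and for large $k$ Lemma~\ref{lem:KL} and concavity give
$C\varphi'(W_k/2)S_k\ge1$. Thus the concave function $\Phi(s):=C(\varphi(s/2)+s^{1/4})$, with a
suitable $C$, satisfies
\begin{equation}\label{eq:KLk}
\Phi'(W_k)\,S_k\ge1\qquad\text{for all large }k .
\end{equation}
Consequently $\eta_k^2=W_k-W_{k+1}\le S_k(\Phi(W_k)-\Phi(W_{k+1}))$, and so
\[
\eta_k\le\frac{S_k}{2(N+1)}+\frac{N+1}{2}\big(\Phi(W_k)-\Phi(W_{k+1})\big).
\]
Each $\eta_l$ occurs in at most $N+1$ of the sums $S_k$. Summing from a large $k$ to $k'$, we get
\[
\sum_{l=k}^{k'}\eta_l\le\eta_{k-1}+\sum_{l=k'+1}^{k'+N-1}\eta_l+(N+1)\Phi(W_k).
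\]
As $\eta_l\to0$, letting $k'\to\infty$ yields
$\sum_{l\ge k}\eta_l\le W_{k-1}^{1/2}+(N+1)\Phi(W_k)<\infty$.

For semialgebraic data we work in the semialgebraic structure, and \eqref{eq:KLk} holds with
$\Phi(s)=Cs^{1-\beta}$ for some $\beta\in[\frac34,1)$. It gives
$W_{k+N}^{2\beta}\le CS_k^2\le C(W_{k-1}-W_{k+N})$. By the standard estimate for this recursion
\cite[proof of Theorem 2]{AB09}, applied along an arithmetic progression of difference $N+1$, we
have $W_k=O(k^{-1/(2\beta-1)})$. The last assertion follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $f_1,f_2$ be definable, and let $\{x^k\}$ be a bounded sequence generated by
Algorithm~\ref{alg} with arbitrary step-sizes $\gamma_k\in[0,\gamma_*]$.
\begin{itemize}
\item[(i)] If $\sigma_1\ne\sigma_2$ and \eqref{R} holds, then $\{x^k\}$ converges to a critical
point $\bar x$ of \eqref{P}, and $\sum_k\|d^k\|^{3/2}<\infty$.
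\item[(ii)] If $\sup_k\gamma_k<\gamma_*$, then $\{x^k\}$ converges to a critical point $\bar x$ of
\eqref{P}, and $\sum_k\|d^k\|<\infty$.
\end{itemize}
In both cases, if $f_1,f_2$ are semialgebraic, then $\|x^k-\bar x\|=O(k^{-c})$ for some $c>0$.
\end{theorem}

\begin{proof}
Take $V_k$ and $\eta_k$ from Lemma~\ref{lem:energy}, so that \eqref{eq:res} holds. By
Theorem~\ref{thm:sub}, the limit is critical once it exists.

(i) Subtracting the definitions of $v^k$ and $v^{k-1}$ gives, for $k\ge1$,
\[
\kappa\,d^{k+1}=(p^{k-1}+q^k)-(p^k+q^{k-1})+v^{k-1}-v^k+\frac\kappa2(d^{k+1}-d^k).
\]
By \eqref{eq:res} and \eqref{eq:env}, both $p^{k-1}+q^k$ and $p^k+q^{k-1}$ belong to
$\partial_\varepsilon(\tilde h_1+\tilde h_2)(x^k)$ with $\varepsilon=C(\eta_{k-1}^2+\eta_k^2)$.
The remaining terms are $O(\eta_{k-1}+\eta_k)$. Since $\kappa\ne0$, the inclusion
\eqref{eq:incl} holds for $k\ge1$ with
\[
h:=(\tilde h_1+\tilde h_2)/|\kappa|,\qquad\epsilon_k:=C(\eta_{k-1}+\eta_k).
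\]
Hence \eqref{eq:disp} holds for $1\le i<j$. We use it twice.

First take $j=i+N$, and let $S_i$ be as in Lemma~\ref{lem:sum}. For $i\le k<i+N$ we have
$\|d^{k+1}-d^i\|\le CS_i$, so $N\|d^i\|\le\|x^{i+N}-x^i\|+CNS_i$. Together with
\eqref{eq:disp}, these bounds give
\[
N^{3/2}\|d^i\|^{3/2}\le C_2\big(N\|d^i\|^{3/2}+S_i+N^{3/2}S_i^{3/2}\big),
\]
where $C_2$ depends on neither $i$ nor $N$. Fix $N$ with $\sqrt N\ge2C_2$. The first term on the
right can then be absorbed on the left. Since $\{S_i\}$ is bounded,
\begin{equation}\label{eq:step}
\|d^i\|^{3/2}\le CS_i\qquad(i\ge1).
\end{equation}
As $V_i-f(x^i)=\frac{\gamma_*}{2}\|d^i\|^2$, this proves \eqref{eq:kin}. Lemma~\ref{lem:sum} gives
$\sum_k\eta_k<\infty$, and then \eqref{eq:step} gives $\sum_k\|d^k\|^{3/2}<\infty$.

Now take any $j>i$ in \eqref{eq:disp}. By \eqref{eq:step},
\[
\|x^j-x^i\|^{3/2}\le C\sum_{k\ge i-1}\eta_k\to0\qquad(i\to\infty).
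\]
So $\{x^k\}$ is a Cauchy sequence. The rate follows from the last assertion of
Lemma~\ref{lem:sum}.

(ii) Here $\|d^k\|\le C\eta_k$ by Lemma~\ref{lem:energy}(i). Thus \eqref{eq:kin} holds with $N=1$,
and Lemma~\ref{lem:sum} gives both finite length and the rate.
\end{proof}

\begin{remark}
Definability is stronger than the KL hypothesis of \cite{YN}, and it is the usual way to verify
that hypothesis. At $\gamma_*$ the KL hypothesis alone is not enough, since the counterexample in
Theorem~\ref{thm:circle} is semialgebraic.
\end{remark}

\subsection{A larger range when the second component is smooth}

If $\nabla f_2$ is Lipschitz, then $b_k$ controls $\|q^{k+1}-q^k\|^2$. This fact is used in
\cite{AKZ,RPG} to obtain rates for DCA without inertia. Here it lets us exceed $\gamma_*$.

\begin{theorem}\label{thm:smooth}
Let $\lambda=0$ and $\sigma_1>\sigma_2$, and let $\nabla f_2$ exist and be
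$(\sigma_2+\ell)$-Lipschitz on $\R^n$, where $\ell>0$. Put
\[
\mu:=\min\Big\{\frac{\kappa}{\ell},\frac13\Big\},\qquad
\bar\gamma:=\frac{\sigma_1+\sigma_2}{2}+\mu\kappa-\frac{\mu^2\ell}{2}>\gamma_* .
\]
Let $\{x^k\}$ be a bounded sequence generated by Algorithm~\ref{alg} with
$\gamma_k\equiv\gamma\in[0,\bar\gamma)$. Then its limit points are critical. If $f_1,f_2$ are
definable, it converges and has finite length.
\end{theorem}

\begin{proof}
The function $h_2$ is convex with $\ell$-Lipschitz gradient. Hence, for $k\ge1$,
\[
\frac\ell2\|d^k\|^2\ge b_{k-1}\ge\frac{\|q^k-q^{k-1}\|^2}{2\ell}
\ge\mu\ip{q^k-q^{k-1}}{d^{k+1}}-\frac{\mu^2\ell}{2}\|d^{k+1}\|^2 .
\]
By \eqref{eq:split},
$q^k-q^{k-1}=p^k-p^{k-1}+\sigma_1d^{k+1}-(\sigma_2+\gamma)d^k+\gamma d^{k-1}$. Since
$p^k\in\partial h_1(x^{k+1})$, monotonicity gives $\ip{p^k-p^{k-1}}{d^{k+1}}\ge0$. With
$Z_k:=f(x^k)+b_{k-1}$, identity \eqref{eq:id} therefore yields
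\[
Z_k-Z_{k+1}\ge a_k+\Big(\gamma_*+\mu\sigma_1-\frac{\mu^2\ell}{2}\Big)\|d^{k+1}\|^2
-(\gamma+\mu\sigma_2+\mu\gamma)\ip{d^k}{d^{k+1}}+\mu\gamma\ip{d^{k-1}}{d^{k+1}} .
\]
Write $\simeq$ for equality up to a term $P(d^{k+1},d^k)-P(d^k,d^{k-1})$, with $P$ a fixed
quadratic form. Put $D_k:=\frac12(\|d^k\|^2+\|d^{k+1}\|^2)$ and $\Delta_k:=\|d^{k+1}-d^k\|^2$.
Then $\|d^{k+1}\|^2\simeq D_k$, $\ip{d^k}{d^{k+1}}=D_k-\frac12\Delta_k$, and
\[
\ip{d^{k-1}}{d^{k+1}}\ge\tfrac12\big(\|d^{k-1}\|^2+\|d^{k+1}\|^2\big)-\Delta_k-\Delta_{k-1}
\simeq D_k-2\Delta_k .
\]
So, for a suitable $P$, the sequence $V_k:=Z_k+P(d^k,d^{k-1})$ satisfies
\[
V_k-V_{k+1}\ge a_k+(\bar\gamma-\gamma)D_k+\tfrac12\big((1-3\mu)\gamma+\mu\sigma_2\big)\Delta_k
\ge a_k+(\bar\gamma-\gamma)D_k .
\]
It is bounded below because $\{x^k\}$ is bounded. Thus $d^k\to0$, and limit points are critical
as in Theorem~\ref{thm:sub}. For $\eta_k:=(V_k-V_{k+1})^{1/2}$ we have
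$\|d^k\|+\|d^{k+1}\|\le C\eta_k$. Since $a_k'=0$ and $b_k\le\frac\ell2\|d^{k+1}\|^2$, the bound
\eqref{eq:res} holds. Also $|V_k-f(x^k)|\le C\eta_{k-1}^2$ for $k\ge2$. In the definable case,
Lemma~\ref{lem:sum} gives $\sum_k\|d^k\|<\infty$.
\end{proof}

\begin{example}[Copositivity of Horn matrices]
The experiments in \cite{YN} use $f_1=\frac L2\|\cdot\|^2+\delta_{\R^n_+}$ and
$f_2(x)=\frac L2\|x\|^2-\frac12x^\top H_nx$ with $L=\|H_n\|+1$. The Horn matrix $H_n$ has
eigenvalues $n-4$ and $-4\cos(2\pi j/n)$, $1\le j<n$. For $n\ge8$ we may take $\sigma_1=n-3$,
$\sigma_2=1$ and $\ell=n$. The bound on the step-size then rises from $\gamma_*=\frac12(n-2)$ to
$\bar\gamma=\frac79(n-3)$.
\end{example}

\section{Optimality of the inertial range}\label{sec:6}

Both counterexamples are semialgebraic and respect the initialization $x^{-1}=x^0$.

\subsection{Cycles above the critical step-size}

The idea of sinusoidal cycles comes from the work of Goujaud et al.\ \cite{GTD} on the smooth
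heavy-ball method and from its one-dimensional version by Fotopoulos et al.\ \cite{FHDA}.

\begin{theorem}\label{thm:cycle}
Let $\sigma_1,\sigma_2\ge0$ with $\sigma_1+\sigma_2>0$, $\lambda\in[0,1)$ and $\gamma>\gamma_*$.
There are semialgebraic $f_1,f_2$ on $\R$ satisfying Assumption~\ref{ass} for which
Algorithm~\ref{alg} with $\gamma_k\equiv\gamma$ can generate a nonconstant periodic sequence whose
starting point is not critical.
\end{theorem}

\begin{proof}
Choose an integer $K\ge3$ such that $\beta:=\pi/K$ satisfies $\gamma\cos\beta>\gamma_*$. The
function $a\mapsto\frac{a+\sigma_2}{2}-\sqrt{\tau a}$ equals $\gamma_*$ at
$a=\max\{\sigma_1,\tau\}$ and tends to infinity. So it equals $\gamma\cos\beta$ at some
$a>\max\{\sigma_1,\tau\}$. Put $s:=\sqrt{\tau/a}<1$ and $x^k:=\cos((k+\frac12)\beta)$ for
$k\in\mathbb Z$. Then $x^{-1}=x^0$, $d^k=-2\sin\frac\beta2\sin k\beta$ and
$m^k=\cos\frac\beta2\cos((k+1)\beta)$. It follows that
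\begin{equation}\label{eq:trig}
d^k-d^{k+1}\cos\beta=4m^k\sin^2\tfrac\beta2 .
\end{equation}

Let $H(x):=\max_k\{m^kx-\frac12x^kx^{k+1}\}$, a maximum of finitely many affine functions. No
$x^j$ lies strictly between $x^k$ and $x^{k+1}$, so
\[
\tfrac12(x^j)^2-\big(m^kx^j-\tfrac12x^kx^{k+1}\big)=\tfrac12(x^j-x^k)(x^j-x^{k+1})\ge0 ,
\]
with equality exactly when $x^j\in\{x^k,x^{k+1}\}$. Hence
$m^k\in\partial H(x^k)\cap\partial H(x^{k+1})$ and $\partial H(x^0)=[m^0,x^0]$. Choose
$c_1,c_2\ge0$ with $c_1c_2=0$ and $c_1-c_2=4\gamma\sin^2\frac\beta2-a+\sigma_2$, and define
\[
f_1(x):=\tfrac a2x^2+c_1H(x)+\delta_{[-1,1]}(x),\qquad f_2(x):=\tfrac{\sigma_2}{2}x^2+c_2H(x).
\]
Assumption~\ref{ass} holds. With $y^k:=\sigma_2x^k+c_2m^k\in\partial f_2(x^k)$, equation
\eqref{eq:trig} and the choice of $a$ give
\begin{equation}\label{eq:cyc}
y^k+\gamma d^k=a(x^{k+1}-sd^{k+1})+c_1m^k\qquad(k\in\mathbb Z).
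\end{equation}
The right side belongs to $\partial_\varepsilon f_1(x^{k+1})$ for
$\varepsilon=\frac a2(sd^{k+1})^2=\frac\tau2(d^{k+1})^2$. So \eqref{eq:alg} holds.

It remains to see that $x^0$ is not critical. Note that $d^{-1}>0>d^1$ and $|x^0|<1$. If $c_1=0$,
then \eqref{eq:cyc} with $k=-1$ gives $\max\partial f_2(x^0)=y^{-1}<ax^0=f_1'(x^0)$. If $c_2=0$,
then \eqref{eq:cyc} with $k=0$ gives
$f_2'(x^0)=ax^0+a(1-s)d^1+c_1m^0<\min\partial f_1(x^0)$.
\end{proof}

\subsection{Nonconvergence at the critical step-size for equal parameters}

\begin{theorem}\label{thm:circle}
Let $\sigma_1=\sigma_2=\sigma>0$ and $\lambda\in[0,1)$. There are semialgebraic $f_1,f_2$ on
$\R^3$ satisfying Assumption~\ref{ass} for which Algorithm~\ref{alg} with
$\gamma_k\equiv\gamma_*$ can generate a bounded sequence whose limit points form a circle.
\end{theorem}

\begin{proof}
Here $t=\sqrt\lambda$ and $\gamma_*=\sigma(1-t)$. Write $x=(w,z)\in\R^2\times\R$ and set
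\[
g(w,z):=\delta_{\B\times[0,3]}(w,z)+\max\{0,z-w_2-1\},\qquad
f_2:=\tfrac\sigma2\|\cdot\|^2,\qquad f_1:=f_2+\gamma_*g .
\]
Assumption~\ref{ass} holds. In view of the identity
$\sigma x^k+\gamma_*d^k=\sigma(x^{k+1}-td^{k+1})+\gamma_*(d^k-d^{k+1})$ and of $\sigma t^2=\tau$,
condition \eqref{eq:alg} is satisfied whenever
\begin{equation}\label{eq:prox}
d^k-d^{k+1}\in\partial g(x^{k+1}).
\end{equation}
Define $x^{-1}:=x^0$, $z^k:=\max\{3-k,0\}$ for $k\ge0$, and
\[
w^0:=(1,0),\qquad w^1:=\tfrac1{\sqrt2}(1,1),\qquad
w^{k+1}:=\frac{2w^k-w^{k-1}}{\|2w^k-w^{k-1}\|}\quad(k\ge1).
\]
We have $d^0-d^1=((\sqrt2-1)w^1,0)+((0,-1),1)$. The first vector is an outer normal to the
cylinder at $x^1$. The second is the gradient of the maximum term, which is positive at $x^1$.
This proves \eqref{eq:prox} for $k=0$.

For $k\ge1$ the maximum term vanishes at $x^{k+1}$, because $w^2$ has positive second coordinate,
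$z^2=1$, and $z^j=0$ for $j\ge3$. So $0$ is a subgradient of this term. The $w$-part of
$d^k-d^{k+1}$ is a nonnegative multiple of $w^{k+1}$, since $\|2w^k-w^{k-1}\|\ge1$. Its $z$-part
is $0$, except for $k=3$, where it is $-1$ and $z^4=0$. Thus $d^k-d^{k+1}$ is an outer normal to
the cylinder at $x^{k+1}$, and \eqref{eq:prox} holds again.

Let $\alpha_k$ be the oriented angle from $w^{k-1}$ to $w^k$. Then $\alpha_1=\pi/4$ and
$\alpha_{k+1}=\arctan\frac{\sin\alpha_k}{2-\cos\alpha_k}$. Hence $\alpha_k\in(0,\pi/2)$ and
\[
\frac1{\sin^2\alpha_{k+1}}=\frac1{\sin^2\alpha_k}+\frac4{1+\cos\alpha_k}.
\]
It follows that $2k\le\sin^{-2}\alpha_k\le4k$. So $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, and
the set of limit points is $\{(w,0):\|w\|=1\}$.
\end{proof}

Theorems~\ref{thm:main}, \ref{thm:cycle} and~\ref{thm:circle} combine to give the following
characterization.

\begin{corollary}\label{cor}
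Fix $\sigma_1,\sigma_2,\lambda$ satisfying \eqref{R}, and a constant step-size $\gamma\ge0$. All
bounded sequences of Algorithm~\ref{alg} converge, for all definable $f_1,f_2$ satisfying
Assumption~\ref{ass} in all dimensions, if and only if
\[
\gamma<\gamma_*,\qquad\text{or}\qquad\gamma=\gamma_*\ \text{ and }\ \sigma_1\ne\sigma_2 .
\]
\end{corollary}

\section{Conclusion and perspective}\label{sec:7}

We have extended the convergence theory of the inertial DC algorithm to its critical step-size,
where sufficient decrease is no longer available. Under \eqref{R}, and in particular for the exact
method, convergence on definable problems is guaranteed at this step-size precisely when the two
strong convexity parameters differ. Larger step-sizes require further information, such as a
Lipschitz constant of $\nabla f_2$.

Three questions are left open. First, when \eqref{R} fails we have shown that limit points are
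critical at $\gamma_*$, but not that the sequence converges. Second, we do not know whether the
sequences in Theorem~\ref{thm:main}(i) can have infinite length. Third, we have not determined the
best possible range in the smooth setting of Theorem~\ref{thm:smooth}.

\begin{thebibliography}{99}\small
\bibitem{AKZ} Abbaszadehpeivasti, H., de Klerk, E., Zamani, M.: On the rate of convergence of the
difference-of-convex algorithm (DCA). arXiv:2109.13566
\bibitem{AB09} Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth
functions involving analytic features. Math. Program. 116, 5--16 (2009)
\bibitem{ABS13} Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for
semi-algebraic and tame problems. Math. Program. 137, 91--129 (2013)
\bibitem{BST14} Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization
for nonconvex and nonsmooth problems. Math. Program. 146, 459--494 (2014)
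\bibitem{CLTY} Cuong, T.H., Lim, Y., Thieu, N.N., Yen, N.D.: Solving a class of nonconvex quadratic
programs by inertial DC algorithms. arXiv:2404.01827
\bibitem{vdD} van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press
(1998)
\bibitem{FS18} Fefferman, C., Shvartsman, P.: Sharp finiteness principles for Lipschitz selections.
Geom. Funct. Anal. 28, 1641--1705 (2018)
\bibitem{FHDA} Fotopoulos, K., Helcig, M., Deck, K., Alsbach, J.: Non-acceleration of the heavy-ball
method in 1D. arXiv:2610.25104
\bibitem{GTD} Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball
method. Math. Program. (2025)
\bibitem{HUL} Hiriart-Urruty, J.-B., Lemar\'echal, C.: Convex Analysis and Minimization
Algorithms II. Springer (1993)
\bibitem{K98} Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst.
Fourier 48, 769--783 (1998)
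\bibitem{LS25} Lai, L., Song, M.: On the diameter of subgradient sequences in o-minimal structures.
arXiv:2511.06868
\bibitem{LP18} Le Thi, H.A., Pham Dinh, T.: DC programming and DCA: thirty years of developments.
Math. Program. 169, 5--68 (2018)
\bibitem{LPT19} Liu, T., Pong, T.K., Takeda, A.: A refined convergence analysis of pDCA$_e$ with
applications to simultaneous sparse recovery and outlier detection. Comput. Optim. Appl. 73,
69--100 (2019)
\bibitem{M85} Mostowski, T.: Lipschitz equisingularity. Dissertationes Math. 243 (1985)
\bibitem{iPiano} Ochs, P., Chen, Y., Brox, T., Pock, T.: iPiano: inertial proximal algorithm for
nonconvex optimization. SIAM J. Imaging Sci. 7, 1388--1419 (2014)
\bibitem{OT19} de Oliveira, W., Tcheou, M.P.: An inertial algorithm for DC programming. Set-Valued
Var. Anal. 27, 895--919 (2019)
\bibitem{PL97} Pham Dinh, T., Le Thi, H.A.: Convex analysis approach to DC programming: theory,
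algorithms and applications. Acta Math. Vietnam. 22, 289--355 (1997)
\bibitem{PhL} Phan, D.N., Le Thi, H.A.: DCA based algorithm with extrapolation for nonconvex
nonsmooth optimization. arXiv:2106.04743
\bibitem{PW06} Pila, J., Wilkie, A.J.: The rational points of a definable set. Duke Math. J. 133,
591--616 (2006)
\bibitem{RPG} Rotaru, T., Patrinos, P., Glineur, F.: Improved convergence rates for the
difference-of-convex algorithm. arXiv:2403.16864
\bibitem{WCP18} Wen, B., Chen, X., Pong, T.K.: A proximal difference-of-convex algorithm with
extrapolation. Comput. Optim. Appl. 69, 297--324 (2018)
\bibitem{YC04} Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture
Notes in Math. 1834, Springer (2004)
\bibitem{YN} You, Y., Niu, Y.-S.: A refined inertial DC algorithm for DC programming.
arXiv:2104.14750
\bibitem{Y36} Young, L.C.: An inequality of the H\"older type, connected with Stieltjes integration.
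Acta Math. 67, 251--282 (1936)
\bibitem{ZK93} Zavriev, S.K., Kostyuk, F.V.: Heavy-ball method in nonconvex optimization problems.
Comput. Math. Model. 4, 336--341 (1993)
\end{thebibliography}

\end{document}
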